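# Averaged Second Moments Cause a Square-Root Slowdown in FedLALR for Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedLALR (Sun et al., 2023) lets each of $N$ clients run AMSGrad with its own learning rates and averages their second moments in every communication round. Its convergence bound contains a linear-speedup term and a term of order $d/T$, where $d$ is the dimension and $T$ is the number of rounds. We determine how far the latter can be reduced. With exact gradients, bounded heterogeneity, a fixed local interval and $N$ a power of two, the worst-case mean squared gradient norm under the best step-size schedule is
$$\Theta\big(\min\{N^{1/2},\,d^{1/3},\,T^{1/3}\}/T\big).$$
Thus adding clients can slow the method down. On an explicit non-convex instance, reaching gradient norm $\gamma$ takes $\Omega(\gamma^{-3})$ rounds for all step sizes and all local intervals. If the server takes the maximum of the second moments instead, the rate becomes $\Theta(1/T)$, as for gradient descent.

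## I. Introduction

Adaptive optimizers are often run on the clients of a federated system. When the data are non-IID, the clients then weight their gradients differently, and their average update need not be a descent direction. This can prevent convergence if the second moments stay private [3] or are reset in every round [4].

A common remedy is to average the second moments together with the model [1], [5]–[7]. Sun et al. [1] analyze this remedy for AMSGrad under the name FedLALR. They obtain the asymptotic rate $O(1/\sqrt{NKT})$ with $K$ local steps, and charge the disagreement between learning rates to terms such as $d/T$. They state the same rate for a server that takes the maximum of the second moments. This leaves open whether the disagreement has a real cost, and whether the two server rules differ.

We show that the cost is real and is caused by averaging. A coordinate that is large on only one client is damped by that client at once, but the averaged second moment needs about $N$ rounds to catch up. Until then the model can move uphill, and a smooth objective can trigger this delay many times in succession.

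The contributions are as follows.

- We construct an instance on which FedLALR needs order $\sqrt N$ times the worst-case number of rounds of gradient descent. It has no noise, and it defeats every step-size schedule and every sequence of local intervals, with or without momentum restarts.
- We prove a matching upper bound. With exact gradients, the term $d/T$ can be improved to $d^{1/3}/T$ and no further, and the best rate free of $N$ and $d$ is $T^{-2/3}$.
- We prove that the maximum rule attains $O(1/T)$ uniformly in $N$ and $d$. The two rules of [1] are therefore polynomially separated.

## II. Related Work

**Adaptive gradient methods.** Reddi et al. [2] showed that Adam can move the wrong way when rare large gradients are damped more than frequent small ones, and proposed AMSGrad. Our instance uses this imbalance across clients and coordinates. Kim and Fan [9] prove a lower bound for single-machine Adam under heavy-tailed noise. Like ours, it handles arbitrary step sizes by showing that a linear function of the iterate moves uphill.

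**Federated optimization.** Chen, Li and Li [3] give a three-client example on which local AMSGrad with private second moments diverges. Wang et al. [4] exhibit a persistent bias when optimizer states are reset. These are the closest negative results, and neither applies when second moments are synchronized. FedLADA [5], Local Adam [6] and DES-LOC [7] synchronize them and come with upper bounds. Chen et al. [8] instead correct the gradients before they enter the moments. We know of no earlier lower bound on the cost of averaging second moments.

**Lower bounds.** Terms of order $T^{-2/3}$ appear in lower bounds for constant-step Local SGD on convex problems [11]–[13]. They come from client drift and require at least two local steps. Our bound also holds when all gradients are evaluated at the server's model, so that there is no drift. Our global objective is a one-sided version of the zero-chain of Carmon et al. [10]. The new part of the construction is its decomposition into client objectives.

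## III. Methodology

### A. Preliminary

The goal is to find an approximate stationary point of $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, starting from $x_0=0$.

**Notations.** The norm $\|\cdot\|$ is Euclidean. Products, quotients, roots, absolute values, maxima and inequalities of vectors are coordinatewise. We write $\mathbf e_i$ for a basis vector, $\mathbf 1$ for the all-ones vector, $u_+=\max\{u,0\}$ and $[u]=\min\{u_+,1\}$.

### B. FedLALR Algorithm

Fix $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$, and set $m_{-1}=0$ and $\hat v_{-1}=\epsilon^2\mathbf 1$. In round $t=0,1,\dots$, client $i$ starts from
$$x_{t,1,i}=x_t,\qquad m_{t,0,i}=m_{t-1},\qquad v_{t,0,i}=\hat v_{t,0,i}=\hat v_{t-1}.$$
For $k=1,\dots,K_t$ it obtains a gradient $g_{t,k,i}$ at $x_{t,k,i}$ and computes
$$\begin{aligned}
m_{t,k,i}&=\beta_1m_{t,k-1,i}+(1-\beta_1)g_{t,k,i},\\
v_{t,k,i}&=\beta_2v_{t,k-1,i}+(1-\beta_2)g_{t,k,i}^2,\\
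\hat v_{t,k,i}&=\max\{\hat v_{t,k-1,i},v_{t,k,i}\},\\
x_{t,k+1,i}&=x_{t,k,i}-\alpha_{t,k}\,m_{t,k,i}/\sqrt{\hat v_{t,k,i}}.
\end{aligned}$$
The server averages the final models and momenta to get $x_{t+1}$ and $m_t$. For the second moments it uses one of two rules:
$$\textbf{averaging: }\ \hat v_t=\frac1N\sum_i\hat v_{t,K_t,i},\qquad\textbf{maximum: }\ \hat v_t=\max_i\hat v_{t,K_t,i}.$$

Averaging is Algorithm 1 of [1], and the maximum is their Corollary 3. The *restart* variant, their Corollary 2, sets $m_{t,0,i}=0$. They use a constant step size, while we allow any $\alpha_{t,k}\ge0$.

Let $\bar x_{t,k}=\frac1N\sum_ix_{t,k,i}$. For a fixed interval $K_t=K$, the error measure of [1] is
$$\mathcal E=\frac1{KT}\sum_{t=0}^{T-1}\sum_{k=1}^K\|\nabla f(\bar x_{t,k})\|^2 .$$

### C. The hard instance

The instance has $M\ge40$ client types and $n$ *links*. Let $\theta(u)=3[u]^2-2[u]^3$. Then $0\le\theta'\le3/2$, $|\theta''|\le6$ almost everywhere, and $\theta'=0$ outside $(0,1)$. Put
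$$P(u)=\int_u^\infty[-v-1]\,dv,\qquad\Phi(u)=\int_{-\infty}^u[3-|v|]\,dv,$$
so that $P\ge0$ and $0\le\Phi\le5$. With the convention $w_0=2$, define the chain
$$F(w)=\sum_{j=1}^{3n}\Big(P(w_j)-\theta(w_{j-1}-1)\,\Phi(w_j)\Big).$$

Link $\ell$ consists of an on-switch $z_\ell\in\mathbb R$, a block $y_\ell\in\mathbb R^M$ and an off-switch $o_\ell\in\mathbb R$. The vector $x$ collects all links. For $i=1,\dots,M$ let $b_i=\mathbf e_i-\mathbf 1/M$, and set
$$s_\ell=\frac{\langle\mathbf 1,y_\ell\rangle}{\sqrt M},\qquad w(x)=(z_1,s_1,o_1,\dots,z_n,s_n,o_n),$$
$$\lambda_\ell=\theta(z_\ell-s_\ell)\big(1-\theta(o_\ell)\big),\qquad U_i(x)=\big(\langle b_i,y_\ell\rangle+\lambda_\ell\big)_{\ell=1}^n .$$
Finally, let
$$Q=\Big\{\pi\in[0,1]^n:\sum_\ell\pi_\ell\le2\Big\},\qquad H(u)=\max_{\pi\in Q}\Big(\langle\pi,u\rangle-\tfrac12\|\pi\|^2\Big).$$
A client of type $i$ has the objective
$$f_i(x)=\delta F(w(x))-H(U_i(x))+\frac1M\sum_{j=1}^MH(U_j(x)),\qquad\delta=\frac{1-\beta_1}{27\sqrt M}.\tag{1}$$
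Each type is held by $N/M$ clients, so $f=\delta F\circ w$.

**Remark 1.** When link $\ell$ is switched on, client $i$ pushes entry $i$ of the block forward with strength about $1$. It pushes every other entry backward with strength of order $1/M$. The pushes have a positive sum, but the client's own normalization damps the large one, so $s_\ell$ decreases. This lasts for order $M$ rounds.

A link uses up only order $M^{-1/2}$ of the objective value, so order $\sqrt M$ links are affordable. This gives $T\asymp d\asymp M^{3/2}$ and $\|\nabla f\|^2\gtrsim1/M$, which explains the three exponents. The constraint in $Q$ keeps the heterogeneity bounded independently of $n$.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Exact gradients).** $g_{t,k,i}=\nabla f_i(x_{t,k,i})$.

**Assumption 3 (Bounded gradients).** $\|\nabla f_i(x)\|_\infty\le G$ for all $i$ and $x$, where $G\ge\epsilon$.

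**Assumption 4 (Bounded heterogeneity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.

Such problems satisfy the assumptions of [1] for every variance bound $\sigma^2$. Our lower bounds therefore apply to their stochastic setting.

### B. Lower bound

**Theorem 1 (Averaging, any schedule).** *Let $B\ge\min\{\sup_tK_t,\,(1-\beta_2)^{-1}\}$, and let $M\ge40B$ be a divisor of $N$. Suppose that $a$, $\gamma$ and an integer $n\ge1$ satisfy*
$$\frac{4\epsilon}{\sqrt{1-\beta_2}}\le a\le\frac{\min\{G,\zeta\}}9,\qquad\gamma=\frac{(1-\beta_1)a}{27\sqrt M},\qquad n\le\min\Big\{\frac{L\Delta}{750\,a\gamma},\frac d{M+2}\Big\}.$$
*Then there is an instance satisfying Assumptions 1–4 with the following property. For all step sizes $\alpha_{t,k}\ge0$, FedLALR with averaging, with or without restarts, has*
$$\|\nabla f(\bar x_{t,k})\|\ge\gamma\qquad\text{for all }t<n\Big\lfloor\frac M{40B}\Big\rfloor\text{ and }1\le k\le K_t+1 .$$
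*The same bound holds at every client's local iterates.*

The choice $B=(1-\beta_2)^{-1}$ covers all interval sequences, including the increasing intervals of [1]. If $d$ is large enough and $n$ is maximal, the number of rounds in Theorem 1 is at least an absolute constant times
$$\frac{1-\beta_1}{B}\cdot\sqrt M\cdot\frac{L\Delta}{\gamma^2}.$$
Gradient descent needs $O(L\Delta/\gamma^2)$ rounds, so $M=N$ gives the square-root slowdown. The bound does not weaken as $\epsilon\to0$.

### C. Matching upper bounds

**Theorem 2 (Averaging and maximum).** *Let Assumptions 1–4 hold, and let $K_t=1$, without restarts. There are $c,C>0$, depending only on $G/\epsilon$, $\beta_1$ and $\beta_2$, such that the following hold.*

*(i) With averaging and the constant step size $c\epsilon/(L\Gamma)$,*
$$\mathcal E\le C\,\frac{L\Delta\,\Gamma+\zeta^2}{T},\qquad\Gamma=\max\Big\{1,\ \min\Big\{\sqrt N,\Big(\frac{dG^2}{L\Delta}\Big)^{1/3},\Big(\frac{T\zeta^2}{L\Delta}\Big)^{1/3}\Big\}\Big\}.$$

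*(ii) With the maximum and the constant step size $c\epsilon/L$,*
$$\mathcal E\le C\,\frac{L\Delta+\zeta^2}{T}.$$

For the corollaries, fix $L,\Delta,G,\zeta,\epsilon,\beta_1,\beta_2$ with $\min\{G,\zeta\}\ge36\epsilon/\sqrt{1-\beta_2}$. Implied constants may depend on these parameters.

**Corollary 1 (Exact rate).** *Fix $K\ge1$. Let $\mathcal E^*$ be the infimum, over step-size schedules, of the supremum of $\mathcal E$ over instances satisfying Assumptions 1–4. For all $d,T\ge1$ and every power of two $N$,*
$$\mathcal E^*_{\rm avg}=\Theta\Big(\frac\Lambda T\Big),\qquad\mathcal E^*_{\max}=\Theta\Big(\frac1T\Big),\qquad\text{where }\Lambda=\min\{N^{1/2},d^{1/3},T^{1/3}\}.$$

**Corollary 2 (Communication complexity).** *Tune the step sizes and local intervals optimally, and take the worst case over $N$, $d$ and the instance. As $\gamma\to0$, producing an iterate with $\|\nabla f\|\le\gamma$ takes $\Theta(\gamma^{-3})$ rounds with averaging and $O(\gamma^{-2})$ rounds with the maximum.*

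**Remark 2 (Linear speedup).** Once $\Lambda$ exceeds a constant, the lower bound $\Omega(\Lambda/T)$ holds uniformly in $K$. A guarantee $\mathcal E=O(1/\sqrt{NKT})$ with a dimension-free constant then requires $T=\Omega(NK\Lambda^2)$. For minibatch SGD, order $NK$ rounds suffice. There is no conflict with [1], whose constants grow with $d$.

**Remark 3 (A server that only sees sums).** The proof of Theorem 2(ii) uses only $\max_i\hat v_{t,1,i}\le\hat v_t\le G^2\mathbf 1$. It therefore also covers the rule
$$\hat v_t=\min\Big\{G^2\mathbf 1,\ \hat v_{t-1}+\sum_i(\hat v_{t,1,i}-\hat v_{t-1})\Big\},$$
which needs only the sum of the clients' messages.

## V. Conclusion

Averaging the second moments in FedLALR costs a worst-case factor of order $\min\{N^{1/2},d^{1/3},T^{1/3}\}$ that no step-size schedule removes. Taking their maximum removes it.

The matching upper bounds concern exact gradients and drift-free schedules. We have not determined the sharp rate with noise, or the sharp dependence on $G/\epsilon$, $\beta_1$ and $\beta_2$. The numerical constants are not optimized, so the results describe worst-case scaling and do not predict the size of the effect on a given benchmark.

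## Appendix 1: Proof of Theorem 1

We call a negative gradient a *force*. A link *wakes* at the first local step at which one of its coordinates receives a nonzero force. Let $t_\ell$ be the round in which link $\ell$ wakes, with $t_\ell=\infty$ if it never does. Until it wakes, its variables and momenta are zero and its entries of $\hat v$ equal $\epsilon^2$. Put $\tau=\lfloor M/(40B)\rfloor\ge1$.

*Proof of Theorem 1.* Use the objectives $a\rho f_i(x/\rho)$, with $f_i$ from (1) and $\rho=50a/L$. They do not depend on the remaining $d-n(M+2)$ coordinates. By Lemmas 1 and 2, they are $L$-smooth, their gradient entries are at most $9a\le G$ in absolute value, and their heterogeneity is at most $8a\le\zeta$. The initial gap is at most
$$15n\,a\rho\delta=750\,na\gamma/L\le\Delta .$$

FedLALR on these objectives is a rescaled copy of FedLALR on (1) with parameters $\alpha_{t,k}/\rho$ and $\epsilon/a$. It therefore suffices to prove $\|\nabla f\|\ge\delta$ for (1) under the condition
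$$\epsilon^2\le(1-\beta_2)/16,\tag{2}$$
which we assume for the rest of this appendix.

We have $t_1=0$. Lemma 5 and induction give $t_{\ell+1}\ge t_\ell+\tau$ whenever $t_\ell$ is finite. Hence $t_n\ge(n-1)\tau$. Either link $n$ never wakes or Lemma 5 applies to it, and in both cases $o_n=0$ throughout rounds $0,\dots,n\tau-1$.

By Lemma 3, all local iterates and their average have the same $w$. The linear map $x\mapsto w(x)$ has orthonormal rows, so Lemma 1(c) gives $\|\nabla f\|=\delta\|\nabla F\|\ge\delta$ at all these points. ∎

### A. Properties of the instance

**Lemma 1.** *Let $\phi_j=-\partial_jF$.*

*(a) $0\le\phi_j\le9$.*

*(b) If $w_{j-1}\le1$ and $|w_j|\le1$, then $\phi_j=0$.*

*(c) If $w_{3n}<2$, then $\|\nabla F(w)\|\ge1$.*

*(d) $F(0)-\inf F\le15n$, and $\nabla F$ is $35$-Lipschitz.*

*Proof.* We have
$$\phi_j=[-w_j-1]+\theta(w_{j-1}-1)\,[3-|w_j|]+\theta'(w_j-1)\,\Phi(w_{j+1}),$$
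where the last term is absent for $j=3n$. The three terms are nonnegative and at most $1$, $1$ and $15/2$. The first and third are never both nonzero, which gives (a). Under the hypothesis of (b), all three vanish.

For (c), take the first $j$ with $w_j<2$. The second term equals $1$ if $w_j\ge-2$, and the first equals $1$ otherwise.

For (d), note that $F(0)\le0$ and $F\ge-15n$. The gradient is locally Lipschitz. Almost everywhere, the Hessian is tridiagonal with absolute row sums at most $1+1+30+2\cdot\frac32=35$. ∎

The gradient of $H$ is the Euclidean projection onto $Q$. It is $1$-Lipschitz, has entries in $[0,1]$, and has norm at most $\sqrt2$. We use two more facts.

- **(H1)** If $u_\ell=0$, then $\partial_\ell H(u)=0$. Indeed, replacing a positive $\pi_\ell$ by $0$ keeps $\pi$ feasible and increases the objective.
- **(H2)** If $u$ has at most two nonzero entries, then $\partial_\ell H(u)=[u_\ell]$ for all $\ell$. Indeed, the projection of $u$ onto $[0,1]^n$ already lies in $Q$.

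**Lemma 2.** *The objectives (1) satisfy $\|\nabla f_i-\nabla f\|\le8$ and $\|\nabla f_i\|_\infty\le9$, and $\nabla f_i$ is $50$-Lipschitz.*

*Proof.* The entries of $U_i$ depend on disjoint sets of variables. Since $b_i\perp\mathbf 1$, each entry has squared gradient norm at most $1+3\cdot\frac94<8$.

As a function of $(z_\ell-s_\ell,o_\ell)$, the quantity $\lambda_\ell$ has Hessian norm at most $6+\frac94$. The linear map $x\mapsto(z_\ell-s_\ell,o_\ell)$ has squared norm $2$. So each entry of $U_i$ has a $16.5$-Lipschitz gradient.

The chain rule gives $\|\nabla(H\circ U_i)\|\le\sqrt8\sqrt2=4$. Because the variable sets are disjoint and $\partial_\ell H\in[0,1]$, this gradient is $(8+16.5)$-Lipschitz. The claims follow from (1), Lemma 1 and $35\delta\le1$. ∎

### B. Technical Lemmas

**Lemma 3 (Symmetry).** *The following hold for the state $(x,m,v,\hat v)$.*

*(a) At the start of a round, all $M$ entries of each block coincide.*

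*(b) On a client of type 1, entries $2,\dots,M$ of each block always coincide.*

*(c) The state of type $i$ is that of type 1 with entries $1$ and $i$ exchanged in each block.*

*In particular, $w$, the momenta of the switches and the block sums of the momenta are common to all clients. Averaging does not change them.*

*Proof.* Applying one permutation to the entries of every block permutes the objectives (1) in the same way, and the updates are coordinatewise. So (a) implies (b) and (c) throughout the round. Averaging then restores (a), which also holds initially. ∎

From now on we follow a client of type 1. Fix a link $\ell$, drop its index, and write $y=(p,q,\dots,q)$. Here $U_2=\dots=U_M$. Let $\pi_1=\partial_\ell H(U_1)$ and $\pi_2=\partial_\ell H(U_2)$, and define
$$A=\frac{(M-1)\pi_1+\pi_2}{M},\qquad D=\frac{M-1}M(\pi_1-\pi_2),\qquad J=D\,\theta'(z-s)\big(1-\theta(o)\big).$$
Then $0\le A\le1$ and $D\le A$. Since $\sum_{j\ge2}b_j=-b_1$, the $H$-terms of $f_1$ exert the force $Ab_1+D\nabla\lambda$ on the link. Writing $\phi_z,\phi_s,\phi_o$ for the link's entries of $-\nabla F$, the total forces are
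$$\begin{aligned}
\text{on }z:&\quad\delta\phi_z+J,\\
\text{on }y:&\quad Ab_1+\tfrac RM\mathbf 1,\qquad\text{where }R=\sqrt M(\delta\phi_s-J),\\
\text{on }o:&\quad\delta\phi_o-D\,\theta(z-s)\,\theta'(o).
\end{aligned}\tag{3}$$

If the variables of a link are zero, then $A=D=0$ by (H1). Lemma 1(b) then gives the following.

**(W)** Link $\ell+1$ can wake only at a point where $o_\ell>1$. In particular, links wake in order.

**Lemma 4 (Old links stay off).** *In every round $t>t_{\ell+1}$, entry $\ell$ of every $U_i$ is zero at every iterate.*

*Proof.* By (W), $o_\ell$ exceeds $1$ by round $t_{\ell+1}$. The local step that first takes it above $1$ increases it, so its momentum is negative at that step. By (3), the force on it is nonnegative whenever $o_\ell\ge1$. Its momentum therefore stays nonpositive, also under restarts. Thus $o_\ell>1$ and $\lambda_\ell=0$ from then on.

At the start of any later round, the block and its moments are multiples of $\mathbf 1$. Entry $\ell$ of each $U_i$ is then zero, so $A=0$ by (H1). The force on the block is a multiple of $\mathbf 1$, and the same situation holds at the next step. ∎

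**Lemma 5 (Each link stalls).** *Suppose $t_1<\dots<t_\ell<\infty$. Then $s_\ell\le0$ and $o_\ell=0$ through the end of round $t_\ell+\tau-1$. If $\ell<n$, then $t_{\ell+1}\ge t_\ell+\tau$.*

*Proof.* Let a superscript $+$ denote the value after a local step. We show by induction that every step, from waking until the end of round $t_\ell+\tau-1$, satisfies
$$z^+\ge z,\qquad o^+=o,\qquad p^+-p\ge q^+-q,\qquad s^+\le s.\tag{4}$$
Assume (4) for all earlier steps. Synchronization keeps $z,s,o$ and makes $p=q$. Hence all iterates so far, including the current one, satisfy $z\ge0$, $s\le0$, $o=0$ and $p\ge q$. Moreover, $z-s$ has been nondecreasing.

*Step 1: forces.* The statements in this step hold at each of these iterates. Links after $\ell$ are asleep by (W), and links before $\ell-1$ are off by Lemma 4. So (H2) applies, and
$$\pi_1=\Big[\lambda+\tfrac{M-1}M(p-q)\Big]\ \ge\ \Big[\lambda-\tfrac1M(p-q)\Big]=\pi_2 .$$
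Thus $0\le D\le A$ and $0\le J\le\frac32A$. The force on $z$ is nonnegative. The force on $o$ is zero, by Lemma 1(b) and $\theta'(0)=0$. This proves the first two claims of (4).

Call a step *early* if $z-s<1$ and *late* otherwise. All early steps precede all late steps.

At an early step, $z<1$ and $|s|<1$, so $\phi_s=0$ and
$$-\tfrac32\sqrt M\,A\le R\le0.\tag{5}$$
At a late step, $\lambda=1$, $\pi_1=1$ and $J=0$, so
$$A\ge1-\tfrac1M,\qquad0\le R\le9\delta\sqrt M=\tfrac{1-\beta_1}3.\tag{6}$$

The forces on $p$ and $q$ are $\varphi_p=(R+(M-1)A)/M$ and $\varphi_q=(R-A)/M$. From (5), (6) and $M\ge40$,
$$\varphi_p^2\le1,\qquad\varphi_q^2\le\frac4M,\qquad\varphi_p^2-\varphi_q^2=\frac{A\,(2R+(M-2)A)}M\ge0.\tag{7}$$
At a late step we also have $\varphi_p^2\ge(1-1/M)^4\ge0.9$.

*Step 2: learning rates.* Let $\eta_p=\hat v_p^{-1/2}$ and $\eta_q=\hat v_q^{-1/2}$. The two second moments start each round at a common value $V$, and their recursion is monotone in the squared gradients. By (7), $\eta_p\le\eta_q$.

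Since $\sum_{k<K_t}\beta_2^k\le B$, throughout a round
$$\hat v_p\le V+(1-\beta_2)B,\qquad\hat v_q\le V+\frac{4(1-\beta_2)B}M.$$
The server's next value is $(\hat v_p+(M-1)\hat v_q)/M\le V+5(1-\beta_2)B/M$. Round $t_\ell$ starts with $V=\epsilon^2$. By (2) and the definition of $\tau$, the current step therefore has
$$\hat v_q\le\epsilon^2+\frac{5\tau(1-\beta_2)B}M\le\frac3{16}(1-\beta_2).$$
At a late step, $\hat v_p\ge(1-\beta_2)\varphi_p^2\ge0.9(1-\beta_2)\ge4\hat v_q$. Hence
$$\eta_p\le\eta_q/2\qquad\text{at a late step.}\tag{8}$$

*Step 3: momenta.* The negative momentum of the block has the form $\bar Ab_1+\bar R\,\mathbf 1/M$. A local step replaces $\bar A$ by $\beta_1\bar A+(1-\beta_1)A$, and updates $\bar R$ in the same way. Synchronization sets $\bar A=0$. It keeps $\bar R$, or sets it to zero under restarts.

By (5), an early step has $\bar R\le0\le\bar A$. By (5) and (6), a late step has
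$$\bar R\le\tfrac{1-\beta_1}3,\qquad\bar A\ge(1-\beta_1)\big(1-\tfrac1M\big).$$
The negative momenta of $p$ and $q$ are $\mu_p=(\bar R+(M-1)\bar A)/M$ and $\mu_q=(\bar R-\bar A)/M$. In both cases $\mu_q\le0$ and $\mu_q\le\mu_p$. With $\alpha\ge0$ the current step size,
$$p^+-p=\alpha\eta_p\mu_p\ge\alpha\eta_p\mu_q\ge\alpha\eta_q\mu_q=q^+-q .$$
This is the third claim of (4).

*Step 4: the block does not advance.* Since $\mu_p+(M-1)\mu_q=\bar R$,
$$\sqrt M(s^+-s)=\alpha\big(\eta_p\mu_p+(M-1)\eta_q\mu_q\big)=\alpha\big(\eta_q\bar R-(\eta_q-\eta_p)\mu_p\big).$$
If $\mu_p\le0$, the middle expression is nonpositive. If $\mu_p>0$ and $\bar R\le0$, the last expression is nonpositive. If $\bar R>0$, the step is late and $\mu_p\ge(1-\beta_1)(1-1/M)^2\ge0.95(1-\beta_1)$. Then (8) bounds the last expression by
$$\alpha\eta_q(1-\beta_1)\Big(\frac13-\frac{0.95}2\Big)\le0 .$$
This completes the induction. The bound on $t_{\ell+1}$ follows from (W). ∎

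## Appendix 2: Proof of Theorem 2

Drop the local index $k=1$. Write the step size as $\alpha=h\epsilon/L$, and put $\chi=G/\epsilon$ and $g_t=\nabla f(x_t)$. Let $r_t=\sqrt{\hat v_{t-1}}$ be the server's denominator and $r_{t,i}=\sqrt{\hat v_{t,i}}$ that of client $i$. Under either rule, induction gives $\epsilon\mathbf 1\le r_t\le r_{t,i}\le G\mathbf 1$.

The proof tracks how far the client gradients exceed the server's denominator. Define
$$\psi_{t,i}=(|g_{t,i}|-r_t)_+,\qquad\bar\psi_t=\frac1N\sum_i\psi_{t,i},$$
$$\Psi_t=\frac1N\sum_i\|\psi_{t,i}\|^2,\qquad u_t=\frac1N\sum_i(r_{t,i}-r_t).$$
In a coordinate with $|g_{t,i}|\le r_t$ we have $r_{t,i}=r_t$. In any other coordinate, $r_{t,i}^2=\beta_2r_t^2+(1-\beta_2)g_{t,i}^2$. Concavity of the square root then gives
$$(1-\beta_2)\psi_{t,i}\le r_{t,i}-r_t\le\psi_{t,i},\qquad(1-\beta_2)\bar\psi_t\le u_t\le\bar\psi_t.\tag{9}$$
Also, $\Psi_t\le\frac1N\sum_i\|g_{t,i}\|^2\le\zeta^2+\|g_t\|^2$ and $\|g_0\|^2\le2L\Delta$. Hence $\Psi_0\le\zeta^2+2L\Delta$.

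With all sums over $0\le t<T$, let
$$S=\sum_t\|g_t\|^2,\qquad Y=L^2\sum_t\|x_{t+1}-x_t\|^2,\qquad Z=\sum_t\|u_t\|^2,\qquad W=\sum_t\Psi_t .$$
Thus $\mathcal E=S/T$. The constants $C_1,C_2$ and the sufficiently small constant $c$ depend only on $\chi,\beta_1,\beta_2$. We always have $h\le c$.

*Proof of Theorem 2(i).* Add $Z$ to both sides of Lemma 6 and apply Lemma 7 on the right:
$$S+Z+h^{-2}Y\le C_1\frac{L\Delta}h+(C_1+1)\big(\Psi_0+2\sqrt{WY}+Y\big).$$
We have $2(C_1+1)\sqrt{WY}\le\frac12h^{-2}Y+2(C_1+1)^2h^2W$. For small $c$ we also have $C_1+1\le\frac12h^{-2}$. Therefore
$$S+Z\le C_2\Big(\frac{L\Delta}h+\zeta^2+h^2W\Big).\tag{10}$$

There are three bounds on $W$.

1. The $\psi_{t,i}$ are nonnegative, so $\Psi_t\le N\|\bar\psi_t\|^2$. By (9), $W\le NZ/(1-\beta_2)^2$.
2. Their entries are at most $G$, so $\Psi_t\le G\|\bar\psi_t\|_1\le G\|u_t\|_1/(1-\beta_2)$. Lemma 7 gives $\sum_tu_t\le r_T\le G\mathbf 1$. Hence $W\le dG^2/(1-\beta_2)$.
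3. Summing $\Psi_t\le\zeta^2+\|g_t\|^2$ gives $W\le T\zeta^2+S$.

Take $h=c/\Gamma$. By the definition of $\Gamma$, at least one of $N\le\Gamma^2$, $dG^2\le L\Delta\Gamma^3$ and $T\zeta^2\le L\Delta\Gamma^3$ holds. The corresponding bound on $W$ gives
$$h^2W\le\frac{c^2}{(1-\beta_2)^2}\,(S+Z+L\Delta\Gamma).$$
For small $c$, the terms $S$ and $Z$ are absorbed into the left side of (10). This leaves $S\le C(L\Delta\Gamma+\zeta^2)$. ∎

*Proof of Theorem 2(ii).* Now $r_{t+1}\ge r_{t,i}\ge r_t+(1-\beta_2)\psi_{t,i}$ for every $i$. Hence $\psi_{t+1,i}\le\beta_2\psi_{t,i}+|g_{t+1,i}-g_{t,i}|$, and Minkowski's inequality gives
$$\sqrt{\Psi_{t+1}}\le\beta_2\sqrt{\Psi_t}+L\|x_{t+1}-x_t\|.$$
Young's convolution inequality yields $W\le(\Psi_0+Y)/(1-\beta_2)^2$. By (9) and Jensen's inequality, $Z\le W$. Substitute this into Lemma 6 with $h=c$. For small $c$ the term $Y$ is absorbed, leaving $S\le C(L\Delta+\zeta^2)$. ∎

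### Technical Lemmas

**Lemma 6 (Descent).** *Under either server rule, $S+h^{-2}Y\le C_1(L\Delta/h+Z)$.*

*Proof.* Let $\bar\eta_t=\frac1N\sum_i1/r_{t,i}$, whose entries lie in $[1/G,1/\epsilon]$. We have $m_{t,i}=m_t+(1-\beta_1)(g_{t,i}-g_t)$ and $\sum_i(g_{t,i}-g_t)=0$. Therefore
$$\frac1N\sum_i\frac{m_{t,i}}{r_{t,i}}=\bar\eta_tm_t+\frac{1-\beta_1}N\sum_i(g_{t,i}-g_t)\Big(\frac1{r_{t,i}}-\frac1{r_t}\Big).$$
The last term is at most $2Gu_t/\epsilon^2$ in absolute value. So
$$x_{t+1}-x_t=-\alpha\bar\eta_t(g_t+\omega_t),\qquad\text{where }\|\omega_t\|\le\|m_t-g_t\|+2\chi^2\|u_t\|.$$

Next, $m_0-g_0=-\beta_1g_0$ and $m_t-g_t=\beta_1(m_{t-1}-g_{t-1})+\beta_1(g_{t-1}-g_t)$. Young's convolution inequality gives
$$\sum_t\|m_t-g_t\|^2\le\frac{2L\Delta+Y}{(1-\beta_1)^2}.$$

Use smoothness and the coordinatewise identity $-2g(g+\omega)=\omega^2-g^2-(g+\omega)^2$ to obtain
$$f(x_{t+1})-f(x_t)\le\frac\alpha{2\epsilon}\|\omega_t\|^2-\frac\alpha{2G}\|g_t\|^2-\Big(\frac\epsilon{2\alpha}-\frac L2\Big)\|x_{t+1}-x_t\|^2.$$
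Multiply by $2\epsilon/\alpha=2L/h$ and sum over $t$:
$$\frac S\chi+\Big(\frac1{h^2}-\frac1h\Big)Y\le\frac{2L\Delta}h+\frac{4L\Delta+2Y}{(1-\beta_1)^2}+8\chi^4Z.$$
For small $c$ we have $h^{-1}+2(1-\beta_1)^{-2}\le\frac12h^{-2}$, and the claim follows. ∎

**Lemma 7 (Decrease of the excess).** *Under averaging, $r_{t+1}\ge r_t+u_t$ and $Z\le\Psi_0+2\sqrt{WY}+Y$.*

*Proof.* The vector $r_{t+1}$ is the root mean square of the $r_{t,i}$, so it is at least their mean $r_t+u_t$. Consequently,
$$\psi_{t+1,i}\le|\psi_{t,i}-u_t|+|g_{t+1,i}-g_{t,i}|.$$
Since $0\le u_t\le\bar\psi_t$,
$$\frac1N\sum_i\|\psi_{t,i}-u_t\|^2=\Psi_t-2\langle\bar\psi_t,u_t\rangle+\|u_t\|^2\le\Psi_t-\|u_t\|^2 .$$
Apply Minkowski's inequality and square:
$$\Psi_{t+1}\le\Psi_t-\|u_t\|^2+2L\sqrt{\Psi_t}\,\|x_{t+1}-x_t\|+L^2\|x_{t+1}-x_t\|^2 .$$
Sum over $t$, and use $\Psi_T\ge0$ and the Cauchy–Schwarz inequality. ∎

## Appendix 3: Proof of Corollary 1 and Corollary 2

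In Theorem 1, take $a=\min\{G,\zeta\}/9$ and $B=(1-\beta_2)^{-1}$. Set
$$n=\lfloor\kappa\sqrt M\rfloor,\qquad\kappa=\min\Big\{\frac12,\frac{L\Delta}{28a^2}\Big\}.$$
For all sufficiently large $M$ dividing $N$, the hypotheses hold whenever $d\ge M^{3/2}$. The conclusion is that
$$\|\nabla f\|^2=\Omega(1/M)\quad\text{throughout the first }T_M\text{ rounds},\tag{11}$$
where $T_M=\Theta(M^{3/2})$ and $T_M\le M^{3/2}$. The constants do not depend on the intervals $K_t$.

*Proof of Corollary 1.* If $\Lambda$ exceeds a suitable constant, let $M$ be the power of two in $(\Lambda^2/2,\Lambda^2]$. Then $M$ divides $N$ and $M^{3/2}\le\min\{d,T\}$. By (11), averaging has
$$\mathcal E=\Omega\Big(\frac{T_M}{MT}\Big)=\Omega\Big(\frac\Lambda T\Big).$$

For bounded $\Lambda$, and for the maximum rule, give every client the objective $\nu(1-\sin\langle\mathbf e_1,x\rangle)$ with $\nu=\min\{L,\Delta,G\}$. The first iterate alone gives $\mathcal E\ge\nu^2/(KT)$.

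For the upper bounds, set $\alpha_{t,k}=0$ for $k<K$. All gradients in round $t$ are then evaluated at $x_t$, and each entry of $v_{t,k,i}$ is monotone in $k$. The round therefore equals a one-step round with parameters $(\beta_1^K,\beta_2^K)$. Theorem 2 applies, and $\Gamma=\Theta(\Lambda)$. ∎

*Proof of Corollary 2.* For the lower bound, take $N=M$ to be the largest integer with $(1-\beta_1)a/(27\sqrt M)>\gamma$, and take $d\ge M^{3/2}$. Then $M=\Theta(\gamma^{-2})$, and the gradient norm exceeds $\gamma$ for $T_M=\Theta(\gamma^{-3})$ rounds.

For the upper bounds, Theorem 2 gives $\min_{t<T}\|\nabla f(x_t)\|^2=O(T^{-2/3})$ with averaging and $O(T^{-1})$ with the maximum, uniformly in $N$ and $d$. ∎

## References

[1] H. Sun, L. Shen, S. Chen, J. Sun, J. Li, G. Sun, and D. Tao, "FedLALR: Client-specific adaptive learning rates achieve linear speedup for non-IID data," arXiv:2309.09719, 2023.

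[2] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *ICLR*, 2018.

[3] X. Chen, X. Li, and P. Li, "Toward communication efficient adaptive gradient method," arXiv:2109.05109, 2021.

[4] J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, and G. Joshi, "Local adaptivity in federated learning: Convergence and consistency," arXiv:2106.02305, 2021.

[5] Y. Sun, L. Shen, H. Sun, L. Ding, and D. Tao, "Efficient federated learning via local adaptive amended optimizer with linear speedup," arXiv:2308.00522, 2023.

[6] Z. Cheng and M. Glasgow, "Convergence of distributed adaptive optimization with local updates," in *ICLR*, 2025.

[7] A. Iacob et al., "DES-LOC: Desynced low communication adaptive optimizers for training foundation models," arXiv:2505.22549, 2025.

[8] E. Chen, S. Wang, D.-J. Han, S. Zehtabi, and C. G. Brinton, "Correcting before adapting: Gradient correction for federated adaptive optimization," arXiv:2502.02727.

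[9] J. Kim and C. Fan, "Coordinatewise epsilon for Adam under heavy-tailed noise," arXiv:2611.09596, 2026.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[11] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," arXiv:2006.04735, 2020.

[12] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *AISTATS*, 2022.

[13] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.
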